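\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}

\begin{document}
\title{\bf On Joint Convergence and Near-Optimality of SARSA\\ in Every Stabilizable Service Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal-difference control of a queueing network is hard to certify. Convergence proofs for the weights need stable traffic, and stability proofs need good weights. Existing guarantees avoid this circle through a known stabilizing policy, a simulator, or a topology in which all admissible weights are stabilizing. We show that none of these is needed. We consider Markovian service networks of arbitrary topology, with routing and scheduling control, and run semi-gradient SARSA on one trajectory without projection or skipped updates. The approximator is a fixed linear term plus a table indexed by capped queue lengths. The policy is a softmax with random temperature. Suppose that the network is stabilizable, the discount factor is near one, the temperature is low, and the cap is large. Then, from any initial weights, (i) the queues have exponential tails uniformly in time, (ii) the weights converge almost surely to a unique fixed point and the traffic state converges in distribution, and (iii) the limiting mean number of jobs is within any prescribed distance of the optimum over all policies. In routing networks, which include parallel servers, (i) and (ii) hold for every discount factor.
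\end{abstract}

\section{Introduction}

Reinforcement learning (RL) offers a way to control a service network without a model of it. The state space is unbounded, however, and the controller must learn on the system that it operates. Poor early decisions lengthen the queues, and long queues are states about which nothing has been learned. Pavse et al.\ \cite{pavse} observed the resulting divergence in deep RL. Ayesta et al.\ \cite{ayesta} proved that tabular Q-learning can make a stabilizable two-queue system transient, in a model whose service rates rise when a queue is empty. They left open positive results for algorithms that share information between states.

Wu, Zhang and Jin \cite{wzj} proposed to study the traffic state and the weight vector together. They considered semi-gradient SARSA (SGS) with quadratic features on parallel servers, with projected weights and with large updates discarded. Their theorem states that the traffic is bounded in the mean and that the weights approach a bounded region. They examined near-optimality by simulation, and named general networks and convergence to a fixed point as future work. This leads to three questions:
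\begin{enumerate}
\item Can SGS stabilize a general network when no stabilizing policy is given or built into the approximator?
\item Can the weights converge to a single point when the policy is nearly greedy?
\item Can the limiting policy be nearly optimal among all policies?
\end{enumerate}

One relevant line of work concerns learning on unbounded state spaces. Liu et al.\ \cite{liu}, Wang et al.\ \cite{wang}, and Lu and Chen \cite{lu} learn on a finite set and apply a known stabilizing policy outside it. Grosof et al.\ \cite{grosof} start natural policy gradient from a stabilizing policy. Shah et al.\ \cite{shah} use a simulator and assume a Lyapunov condition for the optimal policy. Wu et al.\ \cite{wyzj} state almost sure convergence of SGS on parallel servers when the leading weights are held above a positive floor. There, as in \cite{wzj}, stability comes from the form of the approximator, since admissible weights steer jobs away from long queues.

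A second line concerns function approximation. Linear SARSA is known to approach a region \cite{gordon,zhang}. The standard theorems on convergence to a point require a policy with a small Lipschitz constant in the weights \cite{perkins,melo}, which for a softmax means a high temperature. Q-learning with aggregated states converges when the exploration policy is fixed and ergodic \cite{singh,kara}; see also \cite{tvr}. Dong et al.\ \cite{dong} bound the regret of optimistic Q-learning with aggregated states and bounded rewards. In a queueing network, ergodicity is the property to be proved, and a high temperature can destroy it.

We answer the three questions affirmatively (Theorem~\ref{thm:main}). We keep the SARSA(0) update but use a different approximator and softmax from \cite{wzj}. The ingredients have precedents. Our linear term amounts to potential-based cost shaping \cite{ng}. The resulting incremental cost appears in \cite{ayesta}, and \cite{pavse} combines shaping with compression of the state in experiments. The mellowmax operator, and the idea of running SARSA with a policy whose mean equals it, are due to Asadi and Littman \cite{asadi}. Discounted value functions serve as Lyapunov functions in \cite{postoyan}, and the vanishing-discount approach to queues is classical \cite{sennott}.

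We make the following contributions.
\begin{enumerate}
\item We bound the total number of poor decisions before anything is known about stability. The bound does not depend on the topology or the rates, and stability follows from it.
\item We prove convergence to a unique fixed point at arbitrarily low temperature. With queue lengths capped at $K$, the sensitivity of the sampling distribution to the policy is $O(K)$, while the error that it multiplies is $O(\gamma^K)$, where $\gamma$ is the discount factor.
\item We bound the optimality gap. A version with restarts attains the optimal average cost on every stabilizable network without tuning.
\item We show that in routing networks joint convergence holds for every discount factor.
\end{enumerate}
The price of this generality is a number of weights that is exponential in the number of buffers. We make no claim about the quadratic features of \cite{wzj}.

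Section~\ref{sec:model} defines the model and the algorithm. Section~\ref{sec:joint} states the results and proves the main theorem. Section~\ref{sec:routing} treats routing networks, and Section~\ref{sec:con} lists open questions.

\section{Modeling and Formulation}\label{sec:model}

\subsection{System modeling}

The network has buffers $1,\dots,N$, and node $0$ represents the outside. The state is $x\in\mathbb Z_{\ge0}^N$, and $|x|=\sum_ix_i$. Let $e_i$ be the $i$th unit vector and $e_0=0$. There are finitely many actions, say $A\ge2$. Each action $a$ specifies an unknown probability distribution $p_a$ on \emph{events} $(i,j)\in\{0,\dots,N\}^2$. At step $k$ the controller selects $a[k]$, an event $(i,j)$ is drawn from $p_{a[k]}$, and
\[
x[k+1]=\begin{cases}x[k]-e_i+e_j&\text{if $i=0$ or $x_i[k]\ge1$},\\ x[k]&\text{otherwise.}\end{cases}
\]
This describes, after uniformization, open multiclass networks with Poisson arrivals, exponential services, preemptive scheduling, and controlled or random routing. Feedback and shared servers are allowed.

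We assume that the graph with edges $\{(i,j):p_a(i,j)>0\text{ for some }a\}$ is strongly connected. Let $p_{\min}$ be the smallest positive $p_a(i,j)$. The model has two elementary properties.

\emph{Reachability.} By moving one job at a time, suitable actions and events lead from $x$ to $0$ in at most $N|x|$ steps. They also lead from $0$ to $x$ in at most $N|x|$ steps without revisiting $0$.

\emph{Coupling.} Run two copies from states $y\le x$ with the same actions and events. The order is preserved, and the number of extra jobs in the larger copy never increases. An extra job moves only at an event $(i,j)$ that finds buffer $i$ empty in the smaller copy.

A general policy may be randomized and may depend on the history $\mathcal F_k$ of states, actions and events up to and including $x[k]$. We write $\pi_k$ for the law of $a[k]$ given $\mathcal F_k$. Using the stability criterion of \cite{wzj}, we call the network \emph{stabilizable} if there are a policy and a constant $M$ such that, for every initial state,
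\begin{equation}\label{eq:stable}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\E|x[k]|\le M.
\end{equation}
Let $J^*$ be the infimum of the left side over all policies when $x[0]=0$. By coupling, no other initial state gives a smaller value.

\subsection{MDP formulation}

The cost of step $k$ is $|x[k]|$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. We discount per step of the uniformized chain, whereas \cite{wzj} discounts per jump. Write $P_af(x)=\E[f(x')\mid x,a]$, where $x'$ is the next state. The optimal discounted cost $V$ satisfies
\[
V(x)=\min_aQ^*(x,a),\qquad Q^*(x,a)=|x|+\gamma P_aV(x).
\]
Since $|x[k]|$ changes by at most one per step,
\begin{equation}\label{eq:Vlin}
\big|V(x)-H|x|\big|\le H^2.
\end{equation}
In terms of the \emph{gap} $G(x,a)=Q^*(x,a)-V(x)\ge0$, the Bellman equation reads
\begin{equation}\label{eq:bellman}
\gamma\big(P_aV(x)-V(x)\big)=V(x)/H-|x|+G(x,a).
\end{equation}
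The \emph{mean gap} of an action law $\pi$ at $x$ is $\sum_a\pi(a)G(x,a)$. Step $k$ is \emph{$\eta$-bad} if the mean gap of $\pi_k$ at $x[k]$ exceeds $\eta$.

\subsection{Semi-gradient SARSA algorithm}

Fix an integer $K\ge1$. The \emph{cell} of $x$ is
\[
z(x)=(\min(x_i,K))_{i\le N}\in\mathcal Z:=\{0,\dots,K\}^N.
\]
We write $x\in z$ for $z(x)=z$, and $z[k]=z(x[k])$. There is one weight for each cell and action, and
\[
\hat Q(x,a;w)=H|x|+w(z(x),a).
\]
Thus $\nabla_w\hat Q(x,a;w)$ is the indicator vector of $(z(x),a)$. Throughout, $\|\cdot\|$ is the supremum norm.

Fix $\iota>0$. To select an action, draw $u$ uniformly from $(0,1)$ and apply the softmax with temperature $\iota/u$:
\[
\pi_w(a|x)=\int_0^1\frac{\exp(-u\hat Q(x,a;w)/\iota)}{\sum_{b}\exp(-u\hat Q(x,b;w)/\iota)}\,du.
\]
This law depends on $x$ only through its cell $z$. Comparing integrands gives
\begin{equation}\label{eq:loglip}
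\Big|\log\frac{\pi_w(a|x)}{\pi_{w'}(a|x)}\Big|\le\frac2\iota\|w(z,\cdot)-w'(z,\cdot)\|,
\qquad \pi_w(a|x)\ge\frac1Ae^{-2\|w(z,\cdot)\|/\iota}.
\end{equation}
For $v\in\mathbb R^A$, let $S(v)=-\iota\log\big(A^{-1}\sum_ae^{-v_a/\iota}\big)$ be the mellowmax operator \cite{asadi}. It is monotone and satisfies
\begin{equation}\label{eq:S}
S(0)=0,\qquad |S(v)-S(v')|\le\|v-v'\|,\qquad 0\le S(v)-\min_av_a\le\iota\log A.
\end{equation}
Integrating $\frac d{du}S(uv)$ over $[0,1]$ shows that
\begin{equation}\label{eq:mean}
\sum_a\pi_w(a|x)\,w(z(x),a)=S\big(w(z(x),\cdot)\big).
\end{equation}

The algorithm starts from arbitrary $x[0]$ and $w[0]$, with $a[0]\sim\pi_{w[0]}(\cdot|x[0])$. At step $k$ it observes $x[k+1]$, draws $a[k+1]\sim\pi_{w[k]}(\cdot|x[k+1])$, and sets
\begin{align*}
\Delta[k]&=|x[k]|+\gamma\hat Q(x[k+1],a[k+1];w[k])-\hat Q(x[k],a[k];w[k]),\\
w[k+1]&=w[k]+\alpha_k\Delta[k]\,\nabla_w\hat Q(x[k],a[k];w[k]).
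\end{align*}
Here $\alpha_k=\beta/(\beta+n-1)$ if step $k$ is the $n$th visit to the pair $(z[k],a[k])$, and $\beta\ge1$ is fixed. The algorithm sees only queue lengths. It knows neither the rates nor the topology.

Since $H-1=\gamma H$, we have $\Delta[k]=y[k]-w[k](z[k],a[k])$, where
\[
y[k]=\gamma H\big(|x[k+1]|-|x[k]|\big)+\gamma\,w[k](z[k+1],a[k+1]).
\]
By induction, $\|w[k]\|$ and $|y[k]|$ never exceed $W:=\max(\|w[0]\|,H^2)$. Let $k_1<k_2<\cdots$ be the visit times of a pair $(z,a)$. After $n$ updates its weight equals
\begin{equation}\label{eq:avg}
\sum_{j\le n}c_{j,n}\,y[k_j],\qquad\text{where}\quad \sum_{j\le n}c_{j,n}=1,\quad 0\le c_{1,n}\le\dots\le c_{n,n}\le\frac\beta n.
\end{equation}
Indeed, the coefficients are deterministic, the first step size is $1$, and $c_{j+1,n}/c_{j,n}=(\beta+j-1)/j$.

\section{Joint convergence guarantee}\label{sec:joint}

Define
\[
\omega=2H^2\gamma^K,\qquad\rho=2H\omega,\qquad\eta=2\rho+H\iota\log A=8H^3\gamma^K+H\iota\log A.
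\]
Let $d_w$ be the invariant law under the fixed policy $\pi_w$, when it exists. We call $w$ a \emph{fixed point} if $d_w$ exists and the mean of $\Delta\nabla_w\hat Q$ vanishes in that steady state.

\begin{thm}[Joint convergence]\label{thm:main}
For every stabilizable network there are constants $H_0$ and $C$ with the following property. Let $H\ge H_0$, $0<\iota\le1/(2H\log A)$ and $\beta\ge1$. For all sufficiently large $K$ there is exactly one fixed point $w^*$, and for every $x[0]$ and $w[0]$:
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\sup_k\E e^{c|x[k]|}<\infty$.
\item[(ii)] The weights $w[k]$ converge to $w^*$ almost surely and in mean. The law of $x[k]$ converges to $d_{w^*}$ in total variation. Moreover, $\sup_{x,a}|\hat Q(x,a;w^*)-Q^*(x,a)|\le\eta$.
\item[(iii)] $\displaystyle\lim_{k\to\infty}\E|x[k]|\le J^*+C(1-\gamma)^{1/3}+\eta$.
\end{enumerate}
\end{thm}

The excess over $J^*$ is made arbitrarily small by choosing $\gamma$, then $\iota$, then $K$. Stabilizability is also necessary, since (iii) with a finite bound implies \eqref{eq:stable}. The required parameters depend on the network. Restarts remove this dependence, although the weights then no longer have a single limit.

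\begin{crl}[No tuning]\label{crl:free}
There is a schedule of restart times and parameters, depending only on $N$ and $A$, under which the algorithm satisfies $\limsup_nn^{-1}\sum_{k<n}\E|x[k]|=J^*$ on every stabilizable network and from every initial state. A restart resets the weights and visit counts, but not the queues.
\end{crl}

Section~\ref{sub:acc} bounds the number of bad steps without using stability. Section~\ref{sub:x} derives stability and the cost bound. Section~\ref{sub:w} proves convergence of the weights, and Section~\ref{sub:end} assembles the proofs.

The letters $c,C$ denote positive constants that may change from line to line. A variable $X$ has an \emph{exponential tail} if $\Pp(X>t)\le Ce^{-ct}$ for all $t\ge0$. We use the following fact about \emph{repeated trials}. Suppose that each trial, given the past, succeeds with probability bounded away from zero and has a duration with a uniform exponential tail. Then the time until the first success has an exponential tail. To see this, bound the number of trials by a geometric variable and apply Chernoff's bound to the first $ct$ durations.

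\subsection{Finiteness of the number of bad steps}\label{sub:acc}

Once the linear term is removed, the action values barely distinguish a long queue from a longer one.

\begin{lmm}\label{lmm:sat}
The equation
\begin{equation}\label{eq:q}
q(x,a)=\E\big[\gamma H(|x'|-|x|)+\gamma S(q(x',\cdot))\,\big|\,x,a\big]
\end{equation}
has a unique bounded solution. It satisfies $\|q\|\le H^2$ and
\begin{equation}\label{eq:qQ}
0\le q(x,a)+H|x|-Q^*(x,a)\le\gamma H\iota\log A.
\end{equation}
If $x$ and $\tilde x$ lie in the same cell, then $|q(x,a)-q(\tilde x,a)|\le\omega$.
\end{lmm}
\begin{proof}
By \eqref{eq:S}, the right side of \eqref{eq:q} is a monotone $\gamma$-contraction. This gives existence, uniqueness and the norm bound. The function $Q^*(x,a)-H|x|$ is bounded by \eqref{eq:Vlin}, and it solves \eqref{eq:q} with $\min$ in place of $S$. Hence \eqref{eq:qQ} follows from the last part of \eqref{eq:S}.

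Let $\omega_m$ be the supremum of $|q(x,a)-q(\tilde x,a)|$ over all actions and all states that agree after capping at $m$. If $m\ge1$, two such states have the same empty buffers. A common event therefore gives them the same increment, and their successors agree after capping at $m-1$. Thus $\omega_m\le\gamma\omega_{m-1}$. Finally, $\omega_0\le2H^2$.
\end{proof}

Let $n_k(z)=\#\{j<k:z[j]=z\}$ and
\[
\mathrm{err}_k(z)=\sup_{x\in z}\max_a|w[k](z,a)-q(x,a)|.
\]
The next lemma shows that a frequently visited cell becomes accurate even if its neighbors do not. A neighbor is inaccurate only while it has had few visits, so it can corrupt only a few targets.

\begin{lmm}\label{lmm:acc}
There is a random integer $n^*\ge1$ with an exponential tail such that $\mathrm{err}_k(z)\le\rho$ whenever $n_k(z)\ge n^*$. The inequality $\mathrm{err}_k(z[k+1])\le\rho$ fails for at most $2|\mathcal Z|n^*$ indices $k$, and the total number $B$ of $\eta$-bad steps satisfies $B\le1+2|\mathcal Z|n^*$. The tail constants depend only on $N,A,\gamma,\iota,K,\beta,W$. The network need not be stabilizable.
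\end{lmm}
\begin{proof}
Define $D[k]$ by
\begin{equation}\label{eq:decomp}
y[k]=q(x[k],a[k])+D[k]+\gamma\Big(S\big(w[k](z[k+1],\cdot)\big)-S\big(q(x[k+1],\cdot)\big)\Big).
\end{equation}
The last term is at most $\gamma\,\mathrm{err}_k(z[k+1])$ in absolute value, and $|D[k]|\le4W$. Averaging over $a[k+1]$ with \eqref{eq:mean}, and then over $x[k+1]$ with \eqref{eq:q}, gives $\E[D[k]\mid\mathcal F_k,a[k]]=0$. By \eqref{eq:loglip}, every action always has probability at least $p_0=A^{-1}e^{-2W/\iota}$.

Let $n_0\ge1$ be the least integer such that the following hold for all $n\ge n_0$ and all $(z,a)$:
\begin{enumerate}
\item[(a)] If $(z,a)$ has at least $n$ visits, then $|\sum_{j\le n}c_{j,n}D[k_j]|\le\omega/4$.
\item[(b)] If $z$ has at least $n$ visits, then $a$ is selected at $p_0n/2$ or more of the first $n$.
\end{enumerate}
Apply Azuma's inequality along the visit times, assigning the value zero to visits that never occur. Since $\sum_jc_{j,n}^2\le\beta/n$, each condition fails for a given $n$ with probability at most $2e^{-cn}$. Hence $n_0$ has an exponential tail.

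For each integer $n\ge1$ we have the pathwise bound
\begin{equation}\label{eq:count}
\#\{k\ge0:n_k(z[k+1])<n\}\le2|\mathcal Z|n,
\end{equation}
because for such $k$, time $k+1$ is one of the first $n+1$ visits to its cell.

Fix an integer $\Lambda\ge2/p_0$ with $8\beta W|\mathcal Z|/(p_0\Lambda)\le\omega/4$. Set $E_0=2W$ and $E_{l+1}=\gamma E_l+3\omega/2$. We claim that, for all $k$ and $z$,
\begin{equation}\label{eq:ind}
n_k(z)\ge\Lambda^ln_0\quad\Longrightarrow\quad\mathrm{err}_k(z)\le E_l.
\end{equation}
This is clear for $l=0$. Assume it for $l$, and let $n_k(z)\ge\Lambda^{l+1}n_0$. By (b), each pair $(z,a)$ has been updated $n\ge p_0\Lambda^{l+1}n_0/2\ge n_0$ times before step $k$. For $x\in z$, equations \eqref{eq:avg} and \eqref{eq:decomp}, Lemma~\ref{lmm:sat} and (a) give
\[
|w[k](z,a)-q(x,a)|\le\omega+\frac\omega4+\gamma\sum_{j\le n}c_{j,n}\,\mathrm{err}_{k_j}(z[k_j+1]).
\]
By \eqref{eq:count}, all but at most $2|\mathcal Z|\Lambda^ln_0$ of the errors in the sum are at most $E_l$. The remaining terms contribute at most
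\[
2|\mathcal Z|\Lambda^ln_0\cdot\frac\beta n\cdot2W\le\frac{8\beta W|\mathcal Z|}{p_0\Lambda}\le\frac\omega4.
\]
This proves \eqref{eq:ind}. Since $E_l\to3H\omega/2<\rho$, we can take $n^*=\Lambda^ln_0$ for a deterministic $l$. The number of failures is then bounded by \eqref{eq:count}.

Finally, suppose $\mathrm{err}_k(z[k+1])\le\rho$ and put $x=x[k+1]$. By \eqref{eq:S} and \eqref{eq:mean},
\[
\sum_a\pi_{k+1}(a)q(x,a)\le\min_aq(x,a)+2\rho+\iota\log A.
\]
By \eqref{eq:qQ}, the mean gap at step $k+1$ is at most $2\rho+(1+\gamma H)\iota\log A=\eta$.
\end{proof}

\subsection{Boundedness and cost of $x[k]$}\label{sub:x}

For an action law $\pi$, write $\mathcal L_\pi f(x)=\sum_a\pi(a)P_af(x)-f(x)$. Call a pair $(\gamma,\eta_0)$ \emph{safe} if there are a function $U$, an integer $R\ge1$ and constants $L,\kappa>0$ with these properties:
\begin{itemize}
\item $|U(x)-|x||\le R$ for all $x$, and $U$ changes by at most $L$ in one step;
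\item $\mathcal L_\pi U(x)\le-\kappa$ whenever $|x|\ge R$ and $\pi$ has mean gap at most $\eta_0$ at $x$.
\end{itemize}
The following is a drift estimate in the manner of Hajek \cite{hajek}, with an allowance for bad steps.

\begin{prp}\label{prp:drift}
Let $(\gamma,\eta_0)$ be safe. Under any policy that makes at most $B$ steps that are $\eta_0$-bad, where $B$ may be random,
\[
|x[k]|\le|x[0]|+3R+(L+\kappa)B+\Xi_k.
\]
Here $\Xi_k\ge0$ has an exponential tail whose constants depend only on $L$ and $\kappa$.
\end{prp}
\begin{proof}
Let $\xi_l=U(x[l+1])-\E[U(x[l+1])\mid\mathcal F_l]$ and $\Xi_k=\max_{j\le k}\sum_{l=j}^{k-1}(\xi_l-\kappa)$. Azuma's inequality gives
\[
\Pp(\Xi_k>t)\le\sum_{n\ge1}\exp\Big(-\frac{(t+\kappa n)^2}{8nL^2}\Big)\le Ce^{-ct}.
\]
Let $j\le k$ be the least index such that $|x[l]|\ge R$ for all $j\le l<k$. Then $|x[j]|\le|x[0]|+R$ and $U(x[k])-U(x[j])\le\Xi_k+(L+\kappa)B$. Replacing $U(x)$ by $|x|$ at both ends costs at most $2R$.
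\end{proof}

In the rest of this subsection the network is stabilizable, and all constants depend only on the network.

\begin{lmm}\label{lmm:V}
There is $C_0\ge1$ such that, for all $\gamma$, $x$ and $i$,
\[
0\le V(x+e_i)-V(x)\le H,\qquad V(0)\le HJ^*,\qquad V(x)-V(0)\le C_0|x|^2.
\]
\end{lmm}
\begin{proof}
For the first claim, couple copies started at $x$ and $x+e_i$, and let either one follow the optimal actions of the other.

For the second, take a policy with finite average cost from $0$. Sum \eqref{eq:bellman}, using $G\ge0$ and $V(0)\le V(x)\le V(0)+H|x|$. This gives
\[
\sum_{k<n}\E|x[k]|\ge nV(0)/H-H\,\E|x[n]|.
\]
Divide by $n$ and pass to a subsequence along which $\E|x[n]|$ is bounded.

For the third, fix an integer $m\ge M+2$. By \eqref{eq:stable}, for each of the finitely many states $y$ with $|y|=m$ there is a time $t(y)$ at which the stabilizing policy started from $y$ has at most $m-1$ jobs in expectation. When $|x|\ge m$, choose such a $y\le x$, simulate a coupled copy from $y$, and use its actions for $t(y)$ steps. This block has bounded length and reduces the expected number of jobs by at least one. Repeat such blocks. By Azuma's inequality, the time $\tau$ needed to reach $\{|x|<m\}$ satisfies $\Pp(\tau>t)\le Ce^{-ct}$ for $t\ge C|x|$.

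From that set, an attempt of at most $Nm$ steps empties the network with probability at least $p_{\min}^{Nm}$. A failed attempt leaves at most $m+Nm$ jobs, and we start again. By repeated trials, the emptying time $\sigma$ satisfies $\E\sigma^2\le C_0|x|^2$ for $x\ne0$. The cost before $\sigma$ is at most $\sigma^2$, because $|x[k]|\le\sigma-k$. Acting optimally afterwards proves the claim.
\end{proof}

\begin{prp}\label{prp:cost}
There is $H_0$ such that the following hold for $H\ge H_0$.
\begin{enumerate}
\item[(a)] The pair $(\gamma,1)$ is safe, with $R=\lceil H\rceil$, $L=1$ and $\kappa=1/(16C_0)$.
\item[(b)] Let $\eta\le1$. Consider any policy, let $B$ be its number of $\eta$-bad steps, and suppose that $\E(1+|x[k]|)^2\le\Gamma^2$ for $k<n$. Then
\begin{equation}\label{eq:cost}
\sum_{k<n}\E|x[k]|\le n\big(J^*+\eta+CH^{-1/3}\big)+CH\Gamma^2+CH\Gamma\sqrt{n\,\E B}.
\end{equation}
\end{enumerate}
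\end{prp}
\begin{proof}
Put $v=V-V(0)$, $J_1=J^*+1$, $R_0=\lfloor H/(2C_0)\rfloor$ and $\varphi(x)=\min(|x|,R_0)$. By Lemma~\ref{lmm:V}, $v$ changes by at most $H$ in one step. The function $|x|-v(x)/H$ is nondecreasing in each coordinate and is at least $|x|/2$ when $|x|\le R_0$. It is therefore at least $\varphi(x)/2$ everywhere. If $\pi$ has mean gap at most $\eta\le1$ at $x$, then \eqref{eq:bellman} gives
\begin{equation}\label{eq:vdrift}
\gamma\mathcal L_\pi v\le J^*+\eta-|x|+v/H\le J_1-\varphi/2.
\end{equation}
Let $s=H^{2/3}/\sqrt{C_0}$. Choose $H_0$ so that $H\ge H_0$ implies $8J_1\le s\le R_0$ and $H\le\frac34C_0s^2$.

(a) Take $U=V/H$ and recall \eqref{eq:Vlin}. For $|x|\ge R_0$, inequality \eqref{eq:vdrift} yields $\mathcal L_\pi U\le-R_0/(4H)\le-1/(16C_0)$.

(b) We bound the term $v/H$ in \eqref{eq:vdrift} by splitting $v$ at the level $C_0s^2$. Let $f=(v-C_0s^2)^+$. The quadratic bound on $v$ gives $v-f\le C_0s\varphi$.

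If $v(x)\le C_0s^2-H$, then $f$ vanishes at $x$ and at its successors. Otherwise $v(x)>C_0s^2/4$, so $\varphi(x)\ge s/2$, and \eqref{eq:vdrift} gives $\mathcal L_\pi v\le-s/8$. The inequality $((t+h)^+)^2\le(t^+)^2+2t^+h+h^2$ then gives $\mathcal L_\pi(f^2)\le-sf/4+H^2$. In both cases,
\[
\mathcal L_\pi(f^2)\le-\frac s4f+\frac{2H^2}s\varphi.
\]
Combining the bounds on $v-f$ and $f$, we obtain
\[
\frac vH\le\delta\varphi-\frac4{sH}\mathcal L_\pi(f^2),\qquad
\delta:=\frac{C_0s}H+\frac{8H}{s^2}=(\sqrt{C_0}+8C_0)H^{-1/3}.
\]
Also $\varphi\le2J_1-2\gamma\mathcal L_\pi v$ by \eqref{eq:vdrift}. Substituting both bounds into the first inequality of \eqref{eq:vdrift} gives
\begin{equation}\label{eq:Phi}
|x|+\mathcal L_\pi\Phi(x)\le J^*+\eta+2\delta J_1,\qquad\Phi:=(1+2\delta)\gamma v+\frac{4f^2}{sH}.
\end{equation}
Since $0\le f\le v\le H|x|$, we have $0\le\Phi\le CH(1+|x|)^2$. Moreover, $\Phi$ changes by at most $CH(1+|x|)$ in one step, so at a bad step the left side of \eqref{eq:Phi} is at most $CH(1+|x|)$. Sum over $k<n$ and take expectations. The Cauchy--Schwarz inequality gives
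\[
\sum_{k<n}\E\big[(1+|x[k]|)\,\mathbb I_{\{k\text{ is bad}\}}\big]\le\Gamma\sqrt{n\,\E B},
\]
and \eqref{eq:cost} follows.
\end{proof}

\subsection{Convergence of $w[k]$}\label{sub:w}

Throughout this subsection, $(\gamma,\eta_0)$ is safe and $H\iota\log A<\eta_0$. We take $K$ large enough that $\eta\le\eta_0$ and $\rho\le1$. The constants $c_1,C_1,C_2$ below may depend on the network and on $\gamma,\iota,\eta_0$, but \emph{not on $K$}.

Call an action law \emph{regular} at $x$ if its mean gap is at most $\eta_0$ and it gives each action probability at least $p_1=A^{-1}e^{-2(H^2+1)/\iota}$. This definition does not involve $K$. Let
\[
\mathcal W=\{w:|w(z(x),a)-q(x,a)|\le\rho\text{ for all }x,a\}.
\]
This set is compact, and it is nonempty by Lemma~\ref{lmm:sat}. By \eqref{eq:loglip} and the last paragraph of the proof of Lemma~\ref{lmm:acc}, $\pi_w(\cdot|x)$ is regular whenever the error of $w$ on the cell of $x$ is at most $\rho$. Thus $\pi_w$ is regular everywhere for $w\in\mathcal W$. By Lemma~\ref{lmm:acc}, the action laws of the algorithm are almost surely regular from some time on.

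\begin{lmm}\label{lmm:cycle}
A policy that uses only regular laws reaches $0$ almost surely from any state. From $0$, its return time $\sigma$ satisfies $\Pp(\sigma>t)\le C_1e^{-c_1t}$, and it visits any given pair $(z,a)$ before $\sigma$ with probability at least $e^{-C_1K}$. The constants do not depend on the policy.
\end{lmm}
\begin{proof}
Apply Azuma's inequality to $U$. The time to enter $\{|x|<R\}$ has an exponential tail, uniformly over starting states in any bounded set. From $\{|x|<R\}$, the state $0$ is reached within $NR$ steps with probability at least $(p_1p_{\min})^{NR}$. A failure leaves at most $R+NR$ jobs. Repeated trials give the first two claims. The vector $z$ is itself a state in the cell $z$, and $|z|\le NK$. By reachability, the last probability is at least $p_1(p_1p_{\min})^{N^2K}$.
\end{proof}

In particular, $d_w$ exists and is positive everywhere for $w\in\mathcal W$. The next lemma controls how the distribution \emph{within} a cell responds to the policy. A cell can have probability exponentially small in $K$, so a total variation bound on $d_w$ would not suffice. We use instead that the visits to a cell occur mostly within $O(K)$ steps of the last visit to $0$.

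\begin{lmm}[Linear sensitivity]\label{lmm:sens}
Fix $w^\circ\in\mathcal W$, $r>0$, and a pair $(z,a)$ with visit times $k_j$. Let $f$ be a function on the cell $z$ with $|f|\le1$ and $\sum_{x\in z}d_{w^\circ}(x)f(x)=0$. Under any policy, consider the event that for all large $k$ the law $\pi_k$ is regular and
\begin{equation}\label{eq:ratio}
\max_b\Big|\log\frac{\pi_k(b)}{\pi_{w^\circ}(b|x[k])}\Big|\le r.
\end{equation}
Almost surely on this event, $(z,a)$ is visited infinitely often and
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{j\le n}f(x[k_j])\Big|\le C_2Kr.
\]
\end{lmm}
\begin{proof}
For each integer $k_0$, modify the policy by using $\pi_{w^\circ}$ at every step $k\ge k_0$ at which either condition fails. The two policies can be coupled so that their paths agree on the event that no such failure occurs. Taking the union over $k_0$, we may assume that both conditions hold surely after a deterministic time. Split the subsequent path into cycles at its visits to $0$. By Lemma~\ref{lmm:cycle} and the conditional Borel--Cantelli lemma, $(z,a)$ is visited infinitely often.

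Condition on the history at the start of a cycle, and count time from that start. For $x\in z$, let
\[
m_t(x)=\Pp(\sigma>t,\ x[t]=x,\ a[t]=a).
\]
Let $m_t^\circ(x)$ be the same probability under $\pi_{w^\circ}$, and put $m^\circ=\sum_t\sum_{x\in z}m_t^\circ(x)$. Lemma~\ref{lmm:cycle} gives $m^\circ\ge e^{-C_1K}$ and $\sum_xm_t^\circ(x)\le C_1e^{-c_1t}$. Each path contributing to $m_t(x)$ contains $t+1$ action choices, so \eqref{eq:ratio} implies
\[
|m_t(x)-m_t^\circ(x)|\le(e^{r(t+1)}-1)\,m_t^\circ(x)\le r(t+1)e^{r(t+1)}m_t^\circ(x).
\]
Choose an integer $t_0\ge\max(1,1/c_1)$ with $t_0=O(K)$ and
\[
\sum_{t\ge t_0}(t+1)e^{c_1(t+1)/2}\,C_1e^{-c_1t}\le e^{-C_1K}.
\]
We show that the limit superior is at most $8t_0r$. This is trivial if $8t_0r\ge1$. Otherwise $r\le c_1/2$, and splitting the sum at $t_0$ gives
\[
\sum_t\sum_{x\in z}|m_t(x)-m_t^\circ(x)|\le rt_0e^{1/8}m^\circ+rm^\circ\le4t_0r\,m^\circ\le m^\circ/2.
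\]
By the cycle formula for invariant laws, $\sum_tm_t^\circ(x)$ is proportional to $d_{w^\circ}(x)\pi_{w^\circ}(a|x)$. The second factor is constant on the cell, so $\sum_t\sum_xm_t^\circ(x)f(x)=0$.

Consequently, in each cycle the conditional mean number of visits to $(z,a)$ is at least $m^\circ/2$. The conditional mean of the sum of $f$ over those visits is at most $4t_0r\,m^\circ$ in absolute value. Both random quantities are bounded in absolute value by the cycle length, which has a uniform exponential tail. By the strong law for martingale differences, the first $l$ cycles contain at least $lm^\circ/2-o(l)$ visits, and the sum of $f$ over them is at most $4t_0r\,m^\circ l+o(l)$ in absolute value. The $l$th cycle has length $o(l)$ almost surely, so an incomplete cycle does not affect the ratio.
\end{proof}

\begin{prp}\label{prp:conv}
Let $(\gamma,\eta_0)$ be safe, $H\iota\log A<\eta_0$ and $\beta\ge1$. For all sufficiently large $K$ there is exactly one fixed point, and conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for every initial condition.
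\end{prp}
\begin{proof}
Conclusion (i) follows from Lemma~\ref{lmm:acc} and Proposition~\ref{prp:drift}. Since $K\rho=4H^3K\gamma^K\to0$, we can take $K$ so large that
\[
\chi:=\gamma+8\beta C_2K\rho/\iota<1.
\]

\emph{The fixed point.} Define
\[
Y_w(x,a)=\E\big[\gamma H(|x'|-|x|)+\gamma S(w(z(x'),\cdot))\,\big|\,x,a\big],\qquad
F(w)(z,a)=\sum_{x\in z}d_w(x|z)Y_w(x,a),
\]
where $d_w(\cdot|z)$ is $d_w$ conditioned on the cell. By \eqref{eq:mean}, the fixed points are the solutions of $F(w)=w$. Put $\epsilon(w)=\sup_{x,a}|w(z(x),a)-q(x,a)|$. Then $\|Y_w-q\|\le\gamma\epsilon(w)$, and Lemma~\ref{lmm:sat} gives $\epsilon(F(w))\le\gamma\epsilon(w)+\omega$. Hence $F$ maps $\mathcal W$ into itself, and every fixed point lies in $\mathcal W$.

Let $w,w^\circ\in\mathcal W$ be distinct. On a cell, $Y_{w^\circ}(\cdot,a)$ varies by at most $2\gamma\rho+\omega\le2\rho$. Therefore
\begin{equation}\label{eq:f}
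f(x)=\frac{Y_{w^\circ}(x,a)-F(w^\circ)(z,a)}{2\rho},\qquad x\in z,
\end{equation}
satisfies the assumptions of Lemma~\ref{lmm:sens}. Apply that lemma to the fixed policy $\pi_w$, with $r=2\|w-w^\circ\|/\iota$. By the ergodic theorem, $|\sum_xd_w(x|z)f(x)|\le C_2Kr$. Since $\|Y_w-Y_{w^\circ}\|\le\gamma\|w-w^\circ\|$, we obtain
\[
\|F(w)-F(w^\circ)\|\le(\gamma+4C_2K\rho/\iota)\|w-w^\circ\|\le\chi\|w-w^\circ\|.
\]
Thus there is exactly one fixed point $w^*$. The bound on $\hat Q-Q^*$ follows from $w^*\in\mathcal W$ and \eqref{eq:qQ}.

\emph{The weights.} Let $\bar e=\limsup_k\|w[k]-w^*\|$, which is finite. For a rational $u>0$, on the event $\{\bar e<u\}$ condition \eqref{eq:ratio} holds eventually with $w^\circ=w^*$ and $r=2u/\iota$. By Lemma~\ref{lmm:sens}, every pair is then visited infinitely often. At a visit $k$ to $(z,a)$, write
\[
y[k]-w^*(z,a)=\big(y[k]-Y_{w[k]}(x[k],a)\big)+\big(Y_{w[k]}-Y_{w^*}\big)(x[k],a)+2\rho f(x[k]),
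\]
where $f$ is \eqref{eq:f} with $w^\circ=w^*$. Average this identity with the coefficients in \eqref{eq:avg}.

The first term is a bounded martingale difference. Its average tends to zero almost surely by Azuma's inequality and the Borel--Cantelli lemma. The average of the second term has limit superior at most $\gamma\bar e$ in absolute value. For the third term, summation by parts and the monotonicity of $c_{j,n}$ give
\[
\Big|\sum_{j\le n}c_{j,n}f(x[k_j])\Big|\le\frac{2\beta}n\max_{l\le n}\Big|\sum_{j\le l}f(x[k_j])\Big|.
\]
By Lemma~\ref{lmm:sens}, the limit superior of the right side is at most $4\beta C_2Ku/\iota$. Hence, almost surely, $\bar e\le\gamma\bar e+8\beta C_2K\rho u/\iota$ for all rational $u>\bar e$. It follows that $\bar e\le\chi\bar e$, so $\bar e=0$. The weights are bounded, so they also converge in mean.

\emph{The traffic state.} The chain under $\pi_{w^*}$ is irreducible and positive recurrent. It is aperiodic, because a departure event leaves the state $0$ unchanged. Fix $m$, and compare the law of $x[k+m]$ with the law obtained by switching to $\pi_{w^*}$ at step $k$. Their total variation distance is at most
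\[
\sum_{l=k}^{k+m-1}\E\big\|\pi_l-\pi_{w^*}(\cdot|x[l])\big\|_{\mathrm{TV}},
\]
which tends to zero as $k\to\infty$ by \eqref{eq:loglip}. The laws of $x[k]$ are tight by (i). So the switched law approaches $d_{w^*}$ as $m\to\infty$, uniformly in $k$. This proves (ii).
\end{proof}

\subsection{Completion of the proofs}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prp:cost}(a), Proposition~\ref{prp:conv} applies with $\eta_0=1$. This gives the unique fixed point, (i) and (ii). Together, (i) and (ii) imply that $\E|x[k]|$ converges. In \eqref{eq:cost}, $\Gamma$ can be chosen independent of $n$ by (i), and $\E B<\infty$ by Lemma~\ref{lmm:acc}. Dividing by $n$ and letting $n\to\infty$ gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:free}]
In stage $m\ge1$, start from zero weights and use $\beta=1$ and $H_m=m+1$. Choose $\iota_m$ and $K_m$ so that $\eta_m\le1/m$. Let $B_m$ count the $\eta_m$-bad steps of the stage. By Lemma~\ref{lmm:acc}, $\E B_m^2\le b_m^2$ for a number $b_m$ that depends only on $N,A,m$, whatever the length and initial state of the stage. Put $\Gamma_m=\sum_{l\le m}(H_l+b_l)$. Start stage $1$ at time $0$, and stage $m\ge2$ at time $\lceil m^2\Gamma_m^6\rceil$.

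Fix a stabilizable network and an initial state; constants may now depend on both. The stages with $H_m<H_0$ occupy a bounded time. By Propositions~\ref{prp:drift} and~\ref{prp:cost}(a), the $L^2$ norm of $|x[k]|$ during any later stage exceeds its value at the start of that stage by at most $C(H_m+b_m)$. Hence $\E(1+|x[k]|)^2\le C\Gamma_m^2$ throughout stage $m$.

Now apply \eqref{eq:cost}, using $H\Gamma\sqrt{n\E B}\le nH^{-1/3}+H^{7/3}\Gamma^2\E B$. The first $n$ steps of stage $m$ have expected cost at most
\[
n(J^*+Cm^{-1/3})+C\Gamma_m^6.
\]
At any time $t$ in stage $m$, the additive terms of all stages so far total at most $Cm\Gamma_m^6\le Ct/m$. The average cost is therefore at most $J^*$, and it cannot be smaller.
\end{proof}

\section{Routing networks}\label{sec:routing}

Theorem~\ref{thm:main} uses a long horizon. When the only decisions are routing decisions, joint convergence does not need one.

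A \emph{routing network} has finitely many sources $s$, each with an arrival probability $\lambda_s>0$ and a nonempty option set $O_s\subseteq\{1,\dots,N\}$. Each buffer $i$ has its own server, with a completion probability $\mu_i>0$ and a nonempty option set $O_i\subseteq\{0,\dots,N\}\setminus\{i\}$. An action selects one destination from every option set. The remaining probability $1-\sum_s\lambda_s-\sum_i\mu_i\ge0$ is assigned to the event $(0,0)$. Cycles are allowed. The parallel servers of \cite{wzj} are the case of one source with $O_s=\{1,\dots,N\}$ and $O_i=\{0\}$.

\begin{thm}[Every discount factor]\label{thm:routing}
Consider a stabilizable routing network, any $\gamma\in(0,1)$ and any $\beta\ge1$. For all sufficiently small $\iota$, and then all sufficiently large $K$, there is exactly one fixed point, and conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for every initial condition.
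\end{thm}

By Proposition~\ref{prp:conv}, it suffices to find a safe pair $(\gamma,\eta_0)$ with $\eta_0>0$. We first show that even a short-sighted controller can tell a clear route from a blocked one.

Let $h_j(x)$ be the minimum, over directed paths from $j$ to $0$, of the longest queue on the path, and let $h_0=0$. For each buffer $i$,
\begin{equation}\label{eq:h}
h_i(x)=\max\big(x_i,\min_{j\in O_i}h_j(x)\big).
\end{equation}
Each $h_i$ is nondecreasing in $x$ and changes by at most one per step. Define the \emph{saving}
\[
g_j(y)=H-\big(V(y+e_j)-V(y)\big),
\]
which compares the cost of an extra job at $j$ with that of a job that never leaves. Let $\nu$ be the least of the $\lambda_s$ and $\mu_i$, and put $\theta=(\gamma\nu)^{N^2}$.

\begin{lmm}\label{lmm:saving}
For all $y$ and $j$, we have $\theta^{h_j(y)+1}\le g_j(y)\le H\gamma^{h_j(y)}$.
\end{lmm}
\begin{proof}
The case $j=0$ is immediate. Otherwise put $h=h_j(y)$, couple copies from $y$ and $y+e_j$, and let $\tau$ be the first time at which the extra job is gone. That job costs $H(1-\E\gamma^\tau)$.

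For the upper bound, use actions that are optimal for the larger copy. To leave, the extra job must pass a buffer that initially holds at least $h$ jobs in the smaller copy, and it can do so only when that buffer is empty in the smaller copy. Thus $\tau\ge h$, and $g_j(y)\le H\gamma^h$.

For the lower bound, fix a simple path attaining $h$ and use actions that are optimal for the smaller copy. Whenever a server on the path is empty in that copy, change its destination to the next node of the path. This does not affect the smaller copy. Suppose that each event until $\tau$ is a completion at the server holding the extra job. Then the smaller copy never has more than $Nh$ jobs on the path, so the extra job advances after at most $Nh+1$ steps. Hence $\tau\le N^2(h+1)$ with probability at least $\nu^{N^2(h+1)}$. It follows that $g_j(y)\ge H\E\gamma^\tau\ge\theta^{h+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
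For a nonempty set $\mathcal B$ of buffers, put
\[
\lambda(\mathcal B)=\sum_{s:\,O_s\subseteq\mathcal B}\lambda_s,\qquad
\mu(\mathcal B)=\sum_{i\in\mathcal B:\,O_i\not\subseteq\mathcal B}\mu_i.
\]
If $\lambda(\mathcal B)\ge\mu(\mathcal B)$, the number of jobs in $\mathcal B$ is a submartingale under every policy. This contradicts \eqref{eq:stable} for an initial state with more than $M$ jobs in $\mathcal B$. Hence $\varepsilon:=\min_{\mathcal B}(\mu(\mathcal B)-\lambda(\mathcal B))>0$.

We construct $U$ by counting blocked jobs at many scales and averaging. Fix an integer $m>N$ with $-\varepsilon(1-N/m)+2N^2/m\le-\varepsilon/2$. Choose integers $1=T_1<\dots<T_{m+1}$ such that
\[
T_{l+1}\ge2T_l+1,\qquad H\gamma^{T_{l+1}-1}\le\theta^{T_l}/2.
\]
Define
\[
U_l(x)=\sum_{i=1}^N\Big[(x_i-T_l)^++\min(x_i,T_l)\min\Big(1,\frac{(h_i(x)-T_l)^+}{T_l}\Big)\Big],\qquad
U=\frac1m\sum_{l=1}^mU_l.
\]
Each $U_l$ differs from $|x|$ by at most $NT_l$ and changes by at most $2N$ per step.

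Fix $x$ with $|x|\ge R:=NT_{m+1}$. Call $l$ \emph{free} if no coordinate of $x$ lies in $[T_l,T_{l+1})$. At most $N$ indices are not free. For a free $l$, let $\mathcal B=\{i:h_i(x)\ge T_{l+1}\}$. This set contains the longest queue, and every node $j$ outside it has $h_j(x)\le T_l-1$. At $x$ and at each of its successors, $U_l$ therefore equals the number of jobs in $\mathcal B$.

Suppose that an action $a$ directs a source or a nonempty server to some $j\in\mathcal B$, although an option $j'\notin\mathcal B$ exists. Let $y=x$ for a source, and $y=x-e_i$ for server $i$. Changing only this destination and applying Lemma~\ref{lmm:saving} gives
\[
G(x,a)\ge\gamma\nu\big(g_{j'}(y)-g_j(y)\big)\ge\gamma\nu\big(\theta^{T_l}-H\gamma^{T_{l+1}-1}\big)\ge G_0:=\gamma\nu\theta^{T_m}/2.
\]
So an action with $G(x,a)<G_0$ sends jobs outside $\mathcal B$ wherever it can. By \eqref{eq:h}, every server outside $\mathcal B$ has an option outside $\mathcal B$. Also by \eqref{eq:h}, every server in $\mathcal B$ with such an option has $x_i\ge T_{l+1}$ and is thus nonempty. For such an action,
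\[
P_aU_l(x)-U_l(x)=\lambda(\mathcal B)-\mu(\mathcal B)\le-\varepsilon.
\]
Averaging over all $l$ gives $P_aU(x)-U(x)\le-\varepsilon/2$ whenever $G(x,a)<G_0$.

If $\pi$ has mean gap at most $\eta_0$, the other actions have total probability at most $\eta_0/G_0$. Therefore
\[
\mathcal L_\pi U(x)\le-\frac\varepsilon2+\Big(2N+\frac\varepsilon2\Big)\frac{\eta_0}{G_0}\le-\frac\varepsilon4
\]
for small $\eta_0>0$. The pair $(\gamma,\eta_0)$ is safe.
\end{proof}

\section{Conclusion}\label{sec:con}

With a linear offset, capped queue lengths and a random-temperature softmax, SARSA stabilizes every stabilizable service network of Section~\ref{sec:model}, converges to a unique fixed point, and comes arbitrarily close to the optimal average cost. The proof breaks the circular dependence between weights and traffic by bounding the number of poor decisions first. Stability follows from that bound, and regeneration then gives exact convergence.

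Three questions remain open here. The first is whether polynomially many features can give comparable guarantees in structured networks, since our table has $A(K+1)^N$ entries and our constants are not practical. The second is the rate at which the weights converge. The third concerns systems without the monotone coupling, such as the examples in \cite{ayesta}, for which our argument does not provide a safe discount factor.

\end{document}
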